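# The Price of Locality in Label Privacy: A Short Proof via Posterior Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Dalirrooyfard, Liu and Upadhyay (NeurIPS 2026) showed that learning a class of VC dimension $d$ from $n$ locally $(\varepsilon,\delta)$-private labels incurs excess risk $\Omega(\frac1\varepsilon\sqrt{d/n})$ when $\delta$ is small. We give a self-contained proof that consists of a second-moment bound for one private bit and one application of Cauchy–Schwarz. It needs no packing, no information inequality and no reduction to pure privacy. It also removes every restriction on $(\varepsilon,\delta)$, allows full interaction, and gives the exact rate $\Theta(\min\{1,\sqrt{d/(n\eta)}\})$, where $\eta=\delta+(1-\delta)\tanh^2(\varepsilon/2)$. As a supplement, we give short proofs of the same authors' lower and upper bounds for central label-private regression.

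## 1 Introduction

Differential privacy (DP) limits how much one person's data can affect what an analyst sees [10]. In many learning tasks the features are already known and only the labels need protection, which leads to *label differential privacy* [5]. In the *central* model, a trusted curator holds the labels. In the *local* model, each user keeps her label and releases only randomized messages.

For binary classification with $\varepsilon\le1$, a central learner can reach excess risk $\tilde O(\sqrt{d/(n\varepsilon)})$ [4]. Zou, Dalirrooyfard, Liu and Upadhyay [20, Theorem 3] proved that a local learner loses a further factor $1/\sqrt\varepsilon$, even under approximate DP. This lower bound, which establishes their "price of locality", is the theorem we reprove.

Their proof truncates each randomizer to make it purely private, couples it with the original, and bounds the entropy of the coupling failure. It then invokes the contraction theorem of Duchi, Jordan and Wainwright [8], the Gilbert–Varshamov bound and Fano's inequality. This raises a question:

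*Which properties of a local protocol does the lower bound really need?*

We show that two suffice. The posterior mean of a fair label is small, and independent labels stay independent given the messages.

### 1.1 Notations and Problem Definition

**Notations.** We write $a_+=\max\{a,0\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. For $\varepsilon>0$ and $\delta\in[0,1]$, set

$$\tau=\frac{e^\varepsilon-1}{e^\varepsilon+1}=\tanh\frac\varepsilon2,\qquad \eta=\delta+(1-\delta)\tau^2\le\delta+\frac{\varepsilon^2}{4}.$$

**Definition 1** (Local label-DP protocol). User $i\in[n]$ holds a label $y_i\in\{\pm1\}$ and independent private coins. The features $x_1,\dots,x_n$ and some independent public coins are visible to everyone. In each of finitely many rounds, what is visible determines a user. She posts a message computed from what is visible, her label and her coins. The *transcript* $T$ consists of the features, the public coins and the messages.

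The protocol is $(\varepsilon,\delta)$-label DP if, for all fixed features, all label vectors $\mathbf y,\mathbf y'$ differing in one entry, and all measurable $S$,

$$\Pr[T\in S\mid \mathbf y]\le e^\varepsilon\Pr[T\in S\mid \mathbf y']+\delta. \tag{1}$$

The model of [20] is the special case in which each user posts one message $Z_i\sim Q(x_i,y_i)$, with $Q$ being $(\varepsilon,\delta)$-DP in the label. There (1) holds because, for fixed data, the messages are independent and only $Z_i$ depends on $y_i$.

**Task I: Classification.** Let $\mathcal H$ have VC dimension $d\ge1$, and let the pairs $(x_i,y_i)$ be i.i.d. from $\mathcal P$. The learner outputs a classifier $\hat h$, not necessarily in $\mathcal H$, as a function of $T$. Its own randomness is counted among the public coins. With $R_{\mathcal P}(h)=\Pr_{\mathcal P}[h(x)\ne y]$, the minimax excess risk is

$$R(\mathcal H,\varepsilon,\delta)=\inf_{\text{protocol},\,\hat h}\ \sup_{\mathcal P}\Big(\mathbb E\,R_{\mathcal P}(\hat h)-\inf_{h\in\mathcal H}R_{\mathcal P}(h)\Big).$$

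**Task II: Regression.** Here $d$ is the feature dimension. The rows $x_i$ of the public matrix $X\in\mathbb R^{n\times d}$ are i.i.d. and centered, with covariance $\Sigma\succ0$ and $\|\langle x_i,v\rangle\|_{\psi_2}\le K\|v\|_\Sigma$ for all $v$. The extreme eigenvalues of $\Sigma$ are $\lambda_{\min}$ and $\lambda_{\max}$. Privacy is central, and $\mathbf y,\mathbf y'\in\mathbb R^n$ are neighbors if $\|\mathbf y-\mathbf y'\|_1\le1$.

### 1.2 Our Contribution

**Table 1:** The local lower bound for classification.

| | Zou et al. [20, Thm 3] | Theorem 2 |
|---|---|---|
| Privacy parameters | $\varepsilon<1$, $\delta=O(\varepsilon/n)$ | all $\varepsilon,\delta$ |
| Protocols | non-interactive | fully interactive |
| Treatment of $\delta$ | truncation, coupling, entropy bound | the definition of DP, on two events |
| Results invoked | contraction [8], privacy-loss tail bound, Gilbert–Varshamov, Fano | Cauchy–Schwarz |

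#### 1.2.1 On the Local Lower Bound for Classification

Our main result is proved in Appendices C.1 and C.2, which use no other appendix.

**Theorem 2** (Lower bound for local label DP). *For all $n,d\ge1$, $\varepsilon>0$ and $\delta\in[0,1]$, and every class $\mathcal H$ of VC dimension $d$,*

$$R(\mathcal H,\varepsilon,\delta)\ \ge\ \frac1{16}\min\Big\{1,\sqrt{\frac{d}{n\eta}}\Big\}.$$

This contains [20, Theorem 3] at full strength. That theorem asserts, for $\varepsilon<1$ and under a smallness condition on $\delta$, the bound

$$\Omega\Big(\frac1{\varepsilon'}\sqrt{\frac dn}\Big),\qquad \varepsilon'=3\varepsilon+\ln\frac1{1-2n\tilde\delta},\qquad \tilde\delta=\frac{\delta}{1-e^{-\varepsilon}}.$$

The bound is implicitly capped at a constant, since excess risk is at most $1$. Whenever $\varepsilon'$ is defined, we have $\varepsilon'\ge3\varepsilon+2n\tilde\delta\ge3\varepsilon+2\delta/\varepsilon$. Hence $(\varepsilon')^2\ge9\varepsilon^2+12\delta\ge\eta$, and Theorem 2 gives

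$$R(\mathcal H,\varepsilon,\delta)\ge\frac1{16}\min\Big\{1,\frac1{\varepsilon'}\sqrt{\frac dn}\Big\}.$$

Theorem 2 is tight for all parameters (Appendix C.3).

**Proposition 3.** *Under the usual measurability conditions on $\mathcal H$, there is a non-interactive $(\varepsilon,\delta)$-label DP protocol whose learner has expected excess risk $O(\sqrt{d/(n\eta)})$.*

#### 1.2.2 On Central Rates for Regression

The one-bit lemma behind Theorem 2 also yields [20, Theorem 5], with no logarithmic loss. Below, $c$ and $C$ are universal positive constants. The proofs are in Appendix D.

**Theorem 4.** *Let $\Sigma=I_d$, $n\ge CK^4d$, $\varepsilon\in(0,1)$ and $\delta\le\varepsilon/12$. With probability at least $1-2e^{-cn/K^4}$ over $X$, every $(\varepsilon,\delta)$-label DP mechanism $\mathcal M$ satisfies*

$$\sup_{\mathbf y}\ \mathbb E\,\|\mathcal M(\mathbf y)-(X^\top X)^{-1}X^\top\mathbf y\|_2^2\ \ge\ \frac{d^2}{64n^2\varepsilon^2}.$$

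We also shorten the analysis of the matrix mechanism of [20, Algorithm F.4].

**Theorem 5.** *Let $\mathbf y=X\theta^*+\zeta$ with $\|\theta^*\|_2\le1$ and independent noise $\zeta\sim\mathcal N(0,\sigma_\zeta^2I_n)$. Let $n\ge CK^4d$, $\varepsilon,\delta\in(0,1)$ and $\rho=2\ln(1.25/\delta)/\varepsilon^2$. For a suitable ridge parameter, the matrix mechanism is $(\varepsilon,\delta)$-label DP and*

$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le\frac{3d\sigma_\zeta^2}{n}+\frac{5\rho K^2d^2\ln(2n)}{n^2}+6ne^{-cn/K^4}\lambda_{\max}.$$

For large $n$, the last term is at most $e^{-cn/(2K^4)}\lambda_{\max}^2/\lambda_{\min}$, so this implies [20, Theorem 6]. Since $\lambda_{\min}$ does not appear in Theorem 5, no assumption on the condition number is needed.

### 1.3 Technical overview

**Posterior means (Theorem 2).** We hide a random bias $\pm\gamma$ in the labels at each of $d$ shattered points. To study one point, we pass to the experiment in which its labels are fair coins, and let $r_i$ be the posterior mean of $y_i$ given the transcript.

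By locality, the two biased experiments give the transcript likelihood ratios $\prod_i(1+\gamma r_i)$ and $\prod_i(1-\gamma r_i)$. Multiplying them cancels the first-order terms and leaves $\prod_i(1-\gamma^2r_i^2)$. By privacy, $\mathbb E r_i^2\le\eta$. The point receives $n/d$ samples on average, so the sign of its bias stays hidden while $\gamma^2\eta n/d\le1/4$.

An event on which a randomizer reveals its label needs no separate treatment. Since $|r_i|\le1$, such an event adds at most its probability to $\mathbb Er_i^2$.

**Regression (Theorems 4 and 5).** The $i$-th least-squares fitted value contains $y_i$, weighted by its leverage. A private mechanism leaves $y_i$ uncertain, and the leverages sum to $d$. This gives the lower bound. For the upper bound, a single comparison $\Sigma\preceq a(X^\top X+\lambda I)$ controls the bias, the sampling noise and the privacy noise together.

## 2 Conclusion and Limitations

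The local lower bound follows from a one-bit estimate and conditional independence. Together with the central learner of [4], it gives the statistical separation between the two models. Our argument treats binary labels and does not capture the dependence on a larger label set (see [6]).

We do not reprove the separate computational claim [20, Theorem 4], that an oracle-efficient learner attains the central rate. Appendix E shows that the algorithm proposed for it is not $\varepsilon$-label DP in general. None of our results depends on that claim.

## A Preliminaries

The following standard facts are used only for Proposition 3 and Theorems 4 and 5.

**Fact 6** ([17, Theorems 2.6.7 and 2.14.1, Lemma 2.6.18]). *Let $\mathcal H$ be a suitably measurable class of $\pm1$-valued functions with VC dimension $d\ge1$. If the pairs $(x_i,z_i)$ are i.i.d. with $z_i\in\mathbb R$, then*

$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_iz_ih(x_i)-\mathbb E[z_1h(x_1)]\Big|\le C\sqrt{\frac{d\,\mathbb Ez_1^2}{n}}.$$

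**Fact 7** ([18, Theorem 4.6.1], applied to $X\Sigma^{-1/2}$). *In Task II, if $n\ge CK^4d$, then $\frac n2\Sigma\preceq X^\top X\preceq2n\Sigma$ with probability at least $1-2e^{-cn/K^4}$.*

**Fact 8** (Gaussian mechanism [10, Theorem A.1]). *For $\varepsilon,\delta\in(0,1)$, adding independent $\mathcal N(0,2\Delta^2\ln(1.25/\delta)/\varepsilon^2)$ noise to each coordinate of a function with $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.*

## B Related Works

**Local lower bounds.** The closest work is [20], from which we take the problem and the idea of placing slightly biased labels on a shattered set. Zhao et al. [19] prove nonparametric lower bounds under pure local label DP by bounding KL divergences. Chua et al. [6] treat convex optimization under pure local label DP. Duchi and Rogers [9] and Joseph et al. [11] obtain fully interactive lower bounds with tools from communication complexity, under smallness conditions on $\delta$.

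**Origins of the ingredients.** Averaging over a hypercube is Assouad's method [2]. Our Cauchy–Schwarz step is Le Cam's comparison of testing error with Hellinger affinity [14]. Lemma 10 is the familiar product property of communication protocols, used for privacy in [3, 15].

Lemma 9 can be deduced from the extremal four-output mechanism of Kairouz, Oh and Viswanath [12], which is also the randomizer in Proposition 3. The same authors prove optimality of non-interactive randomized response for parties holding one bit [13]. For $\delta=0$, the constant $\tau^2$ is the contraction coefficient of [1]. Inequality (2) below and the quantity $\eta$ appear in the fidelity bound of Shi and Wang [16, Lemma 18], who apply it to non-adaptive estimation of a single expectation.

**What is different here.** For non-interactive protocols, one could also assemble a proof from that fidelity bound, tensorization of the affinity, and Assouad's lemma. Our contribution is to write the whole argument in terms of posterior means under fair labels. This reduces it to the two displays (3) and (4), with nothing imported. It requires neither densities for the randomizers nor independence of the messages, so interaction costs no extra step.

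## C Hardness of Classification in the Local Model

### C.1 Two Properties of the Posterior

**Lemma 9** (Privacy). *Let $y$ be a uniform sign. Let $T$ satisfy $\Pr[T\in S\mid y=s]\le e^\varepsilon\Pr[T\in S\mid y=-s]+\delta$ for all measurable $S$ and $s=\pm1$. Then $r=\mathbb E[y\mid T]$ satisfies $\mathbb Er^2\le\eta$.*

*Proof.* For an event $A$ determined by $T$, we have $\Pr[A\mid y=\pm1]=\mathbb E[(1\pm y)\mathbf 1_A]=\mathbb E[(1\pm r)\mathbf 1_A]$. Since $e^\varepsilon=\frac{1+\tau}{1-\tau}$, the hypothesis rearranges to $2\,\mathbb E[(sr-\tau)\mathbf 1_A]\le(1-\tau)\delta$. Take $A=\{sr>\tau\}$ and sum over $s=\pm1$ to get

$$\mathbb E(|r|-\tau)_+\le(1-\tau)\delta. \tag{2}$$

As $|r|\le1$, we have $r^2\le\tau^2+(1+\tau)(|r|-\tau)_+$. Therefore $\mathbb Er^2\le\tau^2+(1-\tau^2)\delta=\eta$. ∎

**Lemma 10** (Locality). *Fix the features. If the labels are independent, then they are also independent given $T$.*

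*Proof.* Let $W_i$ consist of the label and private coins of user $i$. Initially $(W_1,\dots,W_n)$ has a product law. Given the transcript so far, the next message is a function of a single $W_i$. Conditioning a product law on a function of one coordinate leaves a product law, so the claim follows by induction. ∎

### C.2 Minimax Lower Bound (Proof of Theorem 2)

*Proof.* Let $u_1,\dots,u_d$ be shattered by $\mathcal H$, and put $\gamma=\frac12\min\{1,\sqrt{d/(n\eta)}\}$. For $\sigma\in\{\pm1\}^d$, let $\mathcal P_\sigma$ draw $x$ uniformly from these points, with $\mathbb E[y\mid x=u_j]=\gamma\sigma_j$. Some member of $\mathcal H$ agrees with $\sigma$, so the excess risk of $\hat h$ is

$$\frac\gamma d\sum_{j=1}^d\mathbf 1\{\hat h(u_j)\ne\sigma_j\}.$$

Draw $\sigma$ uniformly. It suffices to show that, for each $j$ and each fixed value of the other coordinates of $\sigma$, the guess $b=\hat h(u_j)$ differs from $\sigma_j$ with probability $p\ge1/8$. Some $\mathcal P_\sigma$ then has expected excess risk at least $\gamma/8$, as claimed.

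Let $I=\{i:x_i=u_j\}$. Let $\mathbb E_0$ refer to the same experiment with $\sigma_j$ replaced by $0$, so that the labels in $I$ are fair coins. Put $r_i=\mathbb E_0[y_i\mid T]$.

Relative to this experiment, the one with $\sigma_j=s$ has density $\prod_{i\in I}(1+s\gamma y_i)$. By Lemma 10, its transcript therefore has density

$$L_s=\mathbb E_0\Big[\prod_{i\in I}(1+s\gamma y_i)\,\Big|\,T\Big]=\prod_{i\in I}(1+s\gamma r_i). \tag{3}$$

Given the features, Lemma 9 applies to each $y_i$ with $i\in I$, since its hypothesis is (1) averaged over the other labels. Hence $\mathbb E_0\sum_{i\in I}r_i^2\le\eta\,\mathbb E_0|I|=\eta n/d$.

The guess $b$ is a function of $T$, so $p=\frac12\sum_{s=\pm1}\mathbb E_0[L_s\mathbf 1\{b=-s\}]=\frac12\mathbb E_0L_{-b}$. Likewise $1-p=\frac12\mathbb E_0L_b$. By Cauchy–Schwarz, and because $\prod_i\sqrt{1-a_i}\ge\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$,

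$$2\sqrt{p(1-p)}\ \ge\ \mathbb E_0\sqrt{L_{-b}L_b}\ =\ \mathbb E_0\prod_{i\in I}\sqrt{1-\gamma^2r_i^2}\ \ge\ 1-\frac{\gamma^2\eta n}{d}\ \ge\ \frac34. \tag{4}$$

Thus $p\ge9/64>1/8$, which proves Theorem 2. ∎

**Remark 11.** The bound also holds with constant probability. Under the hard distribution, the excess risk lies in $[0,\gamma]$ and has mean at least $\gamma/8$. It is therefore at least $\gamma/16$ with probability at least $1/16$.

### C.3 A Matching Upper Bound (Proof of Proposition 3)

*Proof.* With probability $\delta$, a user posts $z=y$. Otherwise she posts $z=\tau y$ with probability $\frac{1+\tau}2$, and $z=-\tau y$ with probability $\frac{1-\tau}2$. The second branch is $\varepsilon$-DP, so the randomizer is $(\varepsilon,\delta)$-DP.

We have $\mathbb E[z\mid x,y]=\eta y$ and $\mathbb Ez^2=\eta$. In particular, $R_{\mathcal P}(h)=\frac12-\frac1{2\eta}\mathbb E[zh(x)]$. Let $\hat h\in\mathcal H$ maximize $\sum_iz_ih(x_i)$. Its excess risk is at most $1/\eta$ times the supremum in Fact 6, and hence at most $C\sqrt{d/(n\eta)}$ in expectation. ∎

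## D Label-Private Regression: Lower and Upper Bound

### D.1 Hardness of Least Squares (Proof of Theorem 4)

The proof in [20] invokes the Schatten-norm lower bound of [21]. We use Lemma 9 instead, in the spirit of reconstruction arguments [7].

*Proof.* Work on the event of Fact 7. Let $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, and take $\mathbf y=\frac k2\mathbf s$ with $\mathbf s$ uniform in $\{\pm1\}^n$. Flipping $s_i$ takes $k$ neighboring steps. Chaining the privacy inequality shows that $T_i=(\mathcal M(\mathbf y),\mathbf s_{-i})$ is $(k\varepsilon,ke^{k\varepsilon}\delta)$-DP in $s_i$, and hence $(1,e/12)$-DP. Lemma 9 gives

$$\mathbb E\operatorname{Var}(s_i\mid T_i)\ge1-\frac14-\frac e{12}\ge\frac12.$$

Let $P=X(X^\top X)^{-1}X^\top$. The $i$-th coordinate of $X\mathcal M(\mathbf y)-P\mathbf y$ is a function of $T_i$ minus $\frac k2P_{ii}s_i$. Its second moment is therefore at least $k^2P_{ii}^2/8$. Since $\sum_iP_{ii}=d$,

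$$\mathbb E\|X\mathcal M(\mathbf y)-P\mathbf y\|_2^2\ge\frac{k^2}8\sum_iP_{ii}^2\ge\frac{d^2}{32n\varepsilon^2}.$$

The theorem follows from $\|Xv\|_2^2\le2n\|v\|_2^2$. ∎

### D.2 The Matrix Mechanism (Proof of Theorem 5)

*Proof.* Put $G=X^\top X+\lambda I$ and $\ell=\max_ix_i^\top G^{-1}x_i$. The mechanism of [20] outputs

$$\hat\theta=G^{-1/2}\big(G^{-1/2}X^\top\mathbf y+\sqrt{\rho\ell}\,g\big),\qquad g\sim\mathcal N(0,I_d).$$

It is private by Fact 8, because $G^{-1/2}X^\top\mathbf y$ has sensitivity $\sqrt\ell$.

Given $X$, the error $\hat\theta-\theta^*$ has mean $-\lambda G^{-1}\theta^*$ and covariance

$$\sigma_\zeta^2G^{-1}X^\top XG^{-1}+\rho\ell G^{-1}\preceq(\sigma_\zeta^2+\rho\ell)G^{-1}.$$

If $\Sigma\preceq aG$, then $G^{-1}\Sigma G^{-1}\preceq(a/\lambda)I$ and $\operatorname{tr}(\Sigma G^{-1})\le ad$. Consequently,

$$\mathbb E\big[\|\hat\theta-\theta^*\|_\Sigma^2\mid X\big]\le a(\lambda+d\sigma_\zeta^2+d\rho\ell). \tag{5}$$

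On the event of Fact 7, we may take $a=2/n$, and $\ell\le\frac2n\max_i\|w_i\|_2^2$ with $w_i=\Sigma^{-1/2}x_i$. Each coordinate of $w_i$ satisfies $\mathbb Ee^{w_{ij}^2/K^2}\le2$, so convexity gives $\mathbb Ee^{\|w_i\|_2^2/(dK^2)}\le2$. By Jensen's inequality,

$$d\le\mathbb E\max_i\|w_i\|_2^2\le dK^2\ln(2n).$$

The complementary event has probability at most $q=2e^{-cn/K^4}$. There we take $a=\lambda_{\max}/\lambda$, and $\ell\le1$ because $x_ix_i^\top\preceq G$.

Choose $\lambda=n^2q\lambda_{\max}$ and average (5) over the two cases:

$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le2nq\lambda_{\max}+\frac{2d\sigma_\zeta^2}n+\frac{4\rho K^2d^2\ln(2n)}{n^2}+q\lambda_{\max}+\frac{d(\sigma_\zeta^2+\rho)}{n^2}.$$

Collecting terms, with $K^2\ln(2n)\ge1$, proves Theorem 5. ∎

## E A Remark on Subsampling with Public Features

Algorithm 1 of [20] keeps each example with probability $\beta=(e^\varepsilon-1)/(e-1)$ and flips each kept label with probability $1/(e+1)$. It returns an empirical risk minimizer on the resulting set $\tilde D$. Amplification by subsampling fails here, because the output can reveal that a particular feature was kept.

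To see this, take features $1,\dots,n$ and $\mathcal H=\{h_1,\dots,h_n\}$, where $h_k(i)=-1$ exactly when $i=k$. Let $\mathbf y$ be the all-ones vector, and let $\mathbf y^{(k)}$ be $\mathbf y$ with entry $k$ flipped. Let $E_k$ be the event that $(k,-1)\in\tilde D$ and the output is $h_k$.

Whenever $\tilde D$ contains a negative label, exactly one $E_k$ occurs, however ties are broken. Replacing $\mathbf y$ by $\mathbf y^{(k)}$ multiplies $\Pr[E_k]$ by $e$. Thus

$$\sum_k\Pr[\hat h=h_k\mid\mathbf y^{(k)}]\ \ge\ e\sum_k\Pr[E_k\mid\mathbf y]\ =\ e\Big(1-\big(1-\tfrac{\beta}{e+1}\big)^n\Big).$$

Under $\varepsilon$-label DP, the left side would be at most $e^\varepsilon\sum_k\Pr[\hat h=h_k\mid\mathbf y]=e^\varepsilon$. This is a contradiction for any fixed $\varepsilon<1$ and large $n$. The example concerns this algorithm only, and it does not rule out another oracle-efficient learner with the claimed rate.
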